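# $K$ Users Caching Two Files: How Short Can the Files Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahraei and Gastpar showed that $K$ users with caches of size $M=m/K<1$ can be served two files at a rate below the uncoded rate $2-M$, using files of $\binom Km$ bits. We ask how short the files can be, for large $m$, in the zero-error model where every user knows all the demands. For $M\le K^{-1/2-\epsilon}$ we prove that the minimum file size is $\Theta_\epsilon((\log m)/M)$ bits, whereas with linear delivery it is $\Theta(\sqrt m/M)$. Using a recent private information retrieval protocol, we show that $2^{O((\log\log m)^2)}/M$ bits suffice for every $M\le1$. For $M\le K^{-\epsilon}$, at most $m^\epsilon/M$ bits suffice for a rate of $2-(1+c_\epsilon)M$ with $c_\epsilon>0$, which is a constant fraction of the largest possible coding gain. All three schemes also have a lower rate than that of Sahraei and Gastpar.

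---

Coded caching [1] reduces traffic by cutting files into pieces, and the number of pieces usually grows rapidly with the number of users. Sahraei and Gastpar [2] considered a very large audience for just two files. Extending a scheme of Chen, Fan and Letaief [3], they beat the uncoded rate $2-M$ at each $M=m/K<1$ with $\binom Km$ pieces. They argued that these points are useful even where memory sharing has a lower rate, because memory sharing needs longer files. This raises the question of how long the two files must be for coding to help at all.

Later work lowered the rate for long files [4]–[6]. Another line of work reduces the number of pieces, mainly for large libraries [7]–[9]. All of these schemes have linear delivery. We show that this forces each cache to hold $\Omega(\sqrt m)$ bits, while for small $M$ nonlinear delivery needs only $\Theta(\log m)$ bits.

We use the setting of [1] with zero error. The files $A$ and $B$ have $F$ bits each. Each of $K\ge2$ users stores $\lfloor MF\rfloor$ bits, where $0<M\le1$. A set $S$ of users then requests $A$, its complement $\bar S$ requests $B$, and the server broadcasts $\lfloor RF\rfloor$ bits. Every user knows $S$ and must decode correctly for all $A$, $B$ and $S$. As usual, announcing $S$ is not counted in the rate, so $F$ is best viewed as a block length, with $S$ announced once for all blocks.

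We put $m=KM$, which need not be an integer, and define the *gain*
$$G=2-M-R .$$
The cut-set bound of [1] gives $G\le M$. Logarithms are binary, $[h]=\{1,\dots,h\}$, and $\mathbf 1(\cdot)$ is an indicator. For fixed $\epsilon>0$ and large $m$, our results are as follows.

| | Range | File size in bits | Gain |
|---|---|---|---|
| Scheme of [2] | integer $m<K$ | $\binom Km$ | at most $M\sqrt{3/m}$ |
| Proposition 2 | $M\le K^{-1/2-\epsilon}$ | $O_\epsilon(\log m)/M$ | $\Omega_\epsilon(M/\log m)$ |
| Proposition 3, using [15] | $M\le1$ | $2^{O((\log\log m)^2)}/M$ | $M2^{-O((\log\log m)^2)}$ |
| Proposition 4 | $M\le K^{-\epsilon}$ | at most $m^\epsilon/M$ | $\Omega_\epsilon(M)$ |
| Converse, all schemes | $M\le1$ | $\Omega(\log m)/M$ | any $G>0$ |
| Converse, linear delivery | $M\le1$ | $\Omega(\sqrt m)/M$ | any $G>0$ |

The main idea is to treat the demands as the database of a two-server private information retrieval (PIR) protocol, and a short part of each file as the query. Identity (1) below comes from PIR [10]–[12]. Masking a PIR answer and revealing one functional of the mask is the method of Liu, Vaikuntanathan and Wee [13] for conditional disclosure of secrets, and our converse parallels the bounds of [14] for that problem. PIR has been used in caching before, to make demands private [16]. Here there is no privacy requirement.

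Section I gives an example. Section II describes the general algorithm and Section III analyzes it. Section IV compares it with earlier work and proves the converse.

## I. Example

Let $K=10^6$ and name the users $k=(k_1,k_2,k_3)\in[100]^3$. Let $F=601$ and work over $\mathbb F_2$. Write $A=(w,y)$ and $B=(w',y')$. Here $w$ is a $3\times100$ matrix, and $y$ has one bit $y(x)$ for each of the $301$ such matrices $x$ with at most one nonzero entry.

For user $k$, let $x_l$ be the matrix with a single one in position $(l,k_l)$, and put
$$u_k=x_1+x_2+x_3,\qquad c_k(y)=y(0)+y(x_1)+y(x_2)+y(x_3).$$
The user stores the following $599$ bits.

| Content | Bits |
|---|---|
| The unordered pair $\{w,w+u_k\}$ | 299 |
| The unordered pair $\{w',w'+u_k\}$ | 299 |
| $c_k(y+y')$ | 1 |

Given $S$, let $P_S(w)=\sum_{j\in S}w_{1,j_1}w_{2,j_2}w_{3,j_3}$, and let $f_S(w)$ list the $301$ values $P_S(w+x)$. The server sends $y+f_S(w)$ and $y'+f_{\bar S}(w')$, a total of $602$ bits.

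Summing $P_S$ over the eight points of $w+\operatorname{span}(x_1,x_2,x_3)$ extracts the coefficient of user $k$'s monomial. Four of these points are within distance one of $w$, and the other four are within distance one of $w+u_k$. Hence
$$c_k(f_S(w))+c_k(f_S(w+u_k))=\mathbf 1(k\in S).\tag{1}$$

From the broadcast and the last cached bit, user $k$ computes
$$c_k(f_S(w))+c_k(f_{\bar S}(w')).\tag{2}$$
Suppose $k\in S$. By (1), the second term has the same value for both candidates for $w'$, so the user can remove it. The first term distinguishes the two candidates for $w$. The user therefore learns $w$, and then $y$. The case $k\notin S$ is symmetric.

Since $599+602<2\cdot601$, the gain is positive. By Proposition 6 below, a scheme with these sizes and linear delivery serves at most $721{,}200$ users.

## II. Formal Description of the Caching Algorithm

All our schemes are assembled from one kind of building block. A *core* for $K_0$ users consists of finite sets $\Omega$ and $\mathcal Z$, a finite abelian group $H$, and maps
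$$f_S:\Omega\to H\quad(S\subseteq[K_0]),\qquad \zeta_k:\Omega^2\times H^2\to\mathcal Z\quad(k\in[K_0]).$$
We require that for every $k$ and $S$ the triple
$$\big(\zeta_k(w,w',y,y'),\ \ y+f_S(w),\ \ y'+f_{\bar S}(w')\big)\tag{3}$$
determines $w$ if $k\in S$, and determines $w'$ if $k\notin S$. The parameters of the core are
$$\alpha=\log|\Omega|,\qquad\beta=\log|H|,\qquad\gamma=2\alpha-\log|\mathcal Z|.$$
Running $t$ copies side by side multiplies all three by $t$.

Fix a core with $\gamma\ge6$, and set
$$n=\lceil K/K_0\rceil,\qquad F_0=\lfloor\alpha+n\beta\rfloor,\qquad F=\lceil2\alpha/M+2n\beta\rceil .$$

### A. Placement Strategy

Divide the users into $n$ groups of $K_0$, adding fictitious users who request $A$ if necessary. Map the first $F_0$ bits of each file injectively into $\Omega\times H^n$. This gives $(w,y_1,\dots,y_n)$ for $A$ and $(w',y_1',\dots,y_n')$ for $B$.

User $k$ of group $i$ stores $\zeta_k(w,w',y_i,y_i')$. This takes $z_0=\lceil2\alpha-\gamma\rceil\le MF$ bits.

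The two files have $2(F-F_0)\ge F$ leftover bits. Every user fills the rest of its cache with the first $\lfloor MF\rfloor-z_0$ of them.

### B. Delivery Strategy

Let $S_i\subseteq[K_0]$ be the users of group $i$ who request $A$.

1. For every $i$, transmit $y_i+f_{S_i}(w)$ and $y_i'+f_{\bar S_i}(w')$. Encode these $2n$ elements jointly in $\lceil2n\beta\rceil$ bits.
2. Transmit the leftover bits that are not cached.

## III. Analysis

### A. Correctness

**Proposition 1.** *For any core with $\gamma\ge6$ and any $0<M\le1$, every user decodes its file, and*
$$MF\le2\alpha+2\beta\Big(\frac m{K_0}+M\Big)+1,\qquad G>\frac{\gamma-5}{F}.\tag{4}$$

*Proof.* A user who requests $A$ learns $w$ from the triple (3) of its own group. It subtracts $f_{S_i}(w)$ to obtain every $y_i$, and it has all the leftover bits. Requests for $B$ are symmetric.

The bound on $MF$ follows from $n\le K/K_0+1$. The length of the broadcast is
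$$\lceil2n\beta\rceil+2(F-F_0)-\lfloor MF\rfloor+z_0<(2-M)F-\gamma+5 .\qquad\blacksquare$$

### B. Achievable Rate and File Size

Our first core extends the example to higher degree.

**Proposition 2.** *For every $0<\epsilon<1/2$ there is a constant $C_\epsilon$ such that, if $m\ge2$ and $M\le K^{-1/2-\epsilon}$, some scheme has*
$$F\le\frac{C_\epsilon\log m}{M},\qquad R\le2-M-\frac{M}{C_\epsilon\log m}.$$

*Proof.* Let $d=2e+1$, and index the users of the core by $[h]^d$. Let $\Omega=\mathbb F_2^{d\times h}$. For $T\subseteq[d]$, let $x_{k,T}\in\Omega$ have ones exactly at the positions $(l,k_l)$ with $l\in T$.

Let $\mathcal E$ be the set of all matrices $x_{k,T}$ with $|T|\le e$, and let $H=\mathbb F_2^{\mathcal E}$. Then
$$b:=|\mathcal E|=\sum_{i\le e}\binom di h^i\le(4h)^e.$$
Put $u_k=x_{k,[d]}$ and
$$P_S(w)=\sum_{j\in S}\prod_{l=1}^dw_{l,j_l},\qquad f_S(w)=\big(P_S(w+x)\big)_{x\in\mathcal E},\qquad c_k(y)=\sum_{|T|\le e}y(x_{k,T}).$$
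Since $u_k+x_{k,T}=x_{k,[d]\setminus T}$, the left side of (1) equals
$$\sum_{T\subseteq[d]}P_S(w+x_{k,T})=\sum_{j\in S}\prod_{l=1}^d\big(w_{l,j_l}+w_{l,j_l}+\mathbf 1(j_l=k_l)\big)=\mathbf 1(k\in S).$$
So (1) holds. Let $\zeta_k$ consist of $\{w,w+u_k\}$, $\{w',w'+u_k\}$ and $c_k(y+y')$. The argument after (2) shows that this is a core with $(\alpha,\beta,\gamma)=(dh,b,1)$.

The hypothesis on $M$ gives $m\le K^{1/2-\epsilon}$, and hence $m^{1+4\epsilon}\le K^{1/2+\epsilon}\le1/M$. Fix $h>4$, depending only on $\epsilon$, with $4h\le(h/4)^{1+4\epsilon}$. Let $e$ be the least positive integer with $(h/4)^e\ge m$. Then
$$\frac{bm}{K_0}\le\frac{(4h)^em}{h^{2e+1}}\le1,\qquad bM\le4h\,(h/4)^{(e-1)(1+4\epsilon)}M\le4h .$$
Moreover $dh=O_\epsilon(\log m)$. Applying (4) to six copies of the core gives $MF=O_\epsilon(\log m)$ and $G>1/F$. $\blacksquare$

To cover all $M\le1$, we show in Appendix A how to turn a two-server PIR protocol with linear answers into a core. The protocol of [15] then gives the following.

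**Proposition 3.** *There are absolute constants $C$ and $m_0$ such that, if $m\ge m_0$ and $M\le1$, some scheme has*
$$F\le\frac{2^{C(\log\log m)^2}}{M},\qquad R\le2-M-M\,2^{-C(\log\log m)^2}.$$

These two schemes are only guaranteed to save a constant number of bits per block. The next one saves a constant fraction of the cache size, which is optimal up to the constant because $G\le M$. Its proof is in Appendix B and does not use [15].

**Proposition 4.** *For every $0<\epsilon<1$ there are $c_\epsilon>0$ and $m_\epsilon$ such that, if $m\ge m_\epsilon$ and $M\le K^{-\epsilon}$, some scheme has*
$$F\le\frac{m^\epsilon}{M},\qquad R\le2-(1+c_\epsilon)M .$$

## IV. Comparison with the State of the Art

Let $R_K(M)$ be the rate achieved in [2].

**Proposition 5.** *For every integer $1\le m<K$, we have $R_K(M)\ge2-M-M\sqrt{3/m}$.*

*Proof.* Let the first $L=\lfloor K/2\rfloor$ users request $A$. Let $\mathcal T$ be a uniform $m$-subset of $[K]$, and put $\tau=|\mathcal T\cap[L]|$. For any threshold $j$, the message count in [2, Section III-B] gives the rate
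$$1+\Pr(m-\tau<j,\ 1\notin\mathcal T)+\Pr(m-\tau\ge j,\ L+1\notin\mathcal T).$$
Conditioning on $\tau$ shows that this is at least
$$2-\mathbb E\max\Big\{\frac\tau L,\frac{m-\tau}{K-L}\Big\}\ge2-M-\frac{\mathbb E|\tau-LM|}{L}.$$
The hypergeometric variable $\tau$ has mean $LM$ and variance at most $LM$. The last fraction is therefore at most $\sqrt{M/L}\le\sqrt{3M/K}=M\sqrt{3/m}$. $\blacksquare$

Thus, for large $m$ and in their respective ranges, Propositions 2–4 all give a lower rate than $R_K(M)$. They do so with $F=o(K)$, whereas [2] needs $\binom Km\ge K$ bits.

We do not claim a better tradeoff for unlimited file size. There, Tian and Chen [4] obtain $G=(1-o(1))M$ as $M\to0$, using $\binom Kt$ subfiles with $t$ about $m$. The next result shows, however, that no scheme with linear delivery has any gain at the file sizes of Propositions 2 and 3, or of Proposition 4 with $\epsilon<1/2$, once $m$ is large.

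### A. Minimum Size of the Files

We call the delivery *linear* if, for each $S$, the broadcast is a linear function of $(A,B)$. The placement may be arbitrary.

**Proposition 6.** *Suppose that $m\ge2$ and that a scheme has $R<2-M$. Put $z=\lfloor MF\rfloor$. Then*
$$K\le2F(2^z+1),\qquad\text{and so}\qquad F\ge\frac{\log m-\log\log m-2}{M}.$$
*If the delivery is linear, then*
$$K\le2F(z+1),\qquad\text{and so}\qquad F\ge\frac{\sqrt{m/2}-1}{M}.$$

*Proof.* The broadcast has at most $2F-z-1$ bits. For each $S$, some broadcast value is therefore produced by at least $2^{z+1}$ pairs $(A,B)$. Choose a set $W_S$ of $2^z+1$ of these pairs.

The map $S\mapsto W_S$ is injective. Indeed, suppose that $W_S=W_{S'}$ and $k\in S\setminus S'$. Two distinct pairs in $W_S$ give user $k$ the same cache content. Decoding under $S$ forces them to have the same $A$, and decoding under $S'$ forces them to have the same $B$. This is a contradiction. Hence $2^K\le2^{2F(2^z+1)}$.

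If the delivery is linear, take $W_S$ to be a $(z+1)$-dimensional subspace of the kernel of the broadcast map. The same argument gives injectivity. A subspace is specified by a basis, so $2^K\le2^{2F(z+1)}$.

Multiplying the two bounds on $K$ by $M$ gives $m\le4MF\,2^{MF}$ and $m\le2(MF+1)^2$, respectively. The bounds on $F$ follow. $\blacksquare$

The linear bound holds over every finite field when sizes are measured in bits. The kernel still has more than $2^z$ elements, and at most $z+1$ of them suffice to span more than $2^z$ elements.

The linear bound also has the right order. Index the users of a core by $k=(i,l)\in[h]^2$, with $h=\lceil\sqrt m\rceil$, and let $\Omega=H=\mathbb F_2^h$. Put
$$f_S(w)_i=\sum_{l:(i,l)\in S}w_l,\qquad c_k(y)=y_i,$$
and let $u_k$ be the $l$-th unit vector. Then (1) holds, and six copies give a linear scheme with positive gain and $MF=O(\sqrt m)$.

Let $F_{\min}$ be the least file size that permits $R<2-M$, and let $F_{\min}^{\rm lin}$ be the same quantity under linear delivery. For large $m$ we have proved
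$$F_{\min}=\Theta_\epsilon\Big(\frac{\log m}M\Big)\ \text{ if }M\le K^{-1/2-\epsilon},\qquad F^{\rm lin}_{\min}=\Theta\Big(\frac{\sqrt m}M\Big)\ \text{ if }M\le1 .$$

## V. Conclusion

For $M\le K^{-1/2-\epsilon}$ and large $m$, we determined up to a constant factor how short two files can be while coding still helps. In this range, linear delivery needs exponentially more cache bits than nonlinear delivery. For larger $M$, a gap remains between $\log m$ and $2^{O((\log\log m)^2)}$ cache bits. We also do not know whether $c_\epsilon$ in Proposition 4 can approach $1$, or whether that proposition extends to constant $M$.

## Appendix A

*Proof of Proposition 3.* We use the following result [15, Theorem 22 and its proof]. For databases of $\ell$ bits there is a one-round two-server PIR protocol with perfect correctness, perfect privacy, answers linear in the database, and total communication $\Lambda=2^{O((\log\log\ell)^2)}$.

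We need only these properties of the protocol.

- For each $k\in[\ell]$ there is a distribution $\pi_k$ on query pairs $(q_1,q_2)\in\mathcal Q_1\times\mathcal Q_2$. Its marginals $\nu_1,\nu_2$ do not depend on $k$.
- On the database $D\in\{0,1\}^\ell$, server $i$ answers $\sum_jD_j\,a_{i,j}(q_i)$ in a finite abelian group $H_i$.
- For every pair in the support of $\pi_k$, the two answers determine $D_k$.
- $\log(|\mathcal Q_1||\mathcal Q_2||H_1||H_2|)\le\Lambda$.

Regard $\mathcal Q_1$ and $\mathcal Q_2$ as disjoint, and let $H=H_1\times H_2$. Put $a_j(q_1)=(a_{1,j}(q_1),0)$ and $a_j(q_2)=(0,-a_{2,j}(q_2))$. With $\delta_j=a_j(q_1)-a_j(q_2)$, the pair of answers is $\sum_jD_j\delta_j$. Write $\|\cdot\|$ for the distance to $0$ in $\mathbb R/\mathbb Z$.

*Step 1: an approximate linear decoder.* Fix $k$ and a pair in the support of $\pi_k$. We claim that some homomorphism $\chi:H\to\mathbb R/\mathbb Z$ satisfies
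$$\|\chi(\delta_k)\|\ge\tfrac13,\qquad\sum_{j\ne k}\|\chi(\delta_j)\|^2\le\Lambda.\tag{5}$$
Let $D_j,D_j'$ be independent uniform bits. By correctness, $\delta_k+\sum_{j\ne k}(D_j-D_j')\delta_j$ is never zero. Orthogonality of characters gives
$$\sum_\chi\cos\big(2\pi\chi(\delta_k)\big)\prod_{j\ne k}\cos^2\big(\pi\chi(\delta_j)\big)=0 .$$
The term $\chi=0$ equals $1$, so some other term is at most $-1/|H|$. For that term $\|\chi(\delta_k)\|>1/4$. The inequality $\cos^2(\pi x)\le\exp(-\pi^2\|x\|^2)$ also gives $\sum_{j\ne k}\|\chi(\delta_j)\|^2\le\pi^{-2}\ln|H|$. If $\|\chi(\delta_k)\|<1/3$, replace $\chi$ by $2\chi$. This proves (5). Fix one such $\chi$ for each $k$ and each pair.

*Step 2: choosing the users.* Take $\ell=K_0^5$, and let $J$ be a uniform $K_0$-subset of $[\ell]$. By (5) and the Cauchy–Schwarz inequality,
$$\mathbb E_J\sum_{k\in J}\mathbb E_{\pi_k}\sum_{j\in J\setminus\{k\}}\|\chi(\delta_j)\|\le K_0^2\sqrt{\frac{\Lambda}{\ell-1}} .$$
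For large $K_0$ this is at most $10^{-4}$. Fix a set $J$ for which the sum is at most $10^{-4}$. Its elements are the users.

Call a pair in the support of $\pi_k$ *good for $k$* if the innermost sum is at most $0.01$. By Markov's inequality, good pairs have probability at least $0.99$ for every $k\in J$.

*Step 3: pairing the queries.* Let $L=100(|\mathcal Q_1|+|\mathcal Q_2|)$. Let $\Omega$ contain $\lceil L\nu_i(q)\rceil$ copies of each $q\in\mathcal Q_i$, for $i=1,2$. Then $2L\le|\Omega|\le2.01L$.

Fix $k\in J$. For each good pair, spread the weight $L\pi_k(q_1,q_2)$ evenly over the edges between copies of $q_1$ and copies of $q_2$. Every vertex receives weight at most one, so this is a fractional matching of weight at least $0.99L$. The graph is bipartite, so it has a matching with at least $0.99L$ edges.

The matched pairs and the remaining singletons partition $\Omega$ into at most $1.02L\le0.51|\Omega|$ *cells*. Attach to each matched pair its homomorphism from Step 1, and attach $\chi=0$ to each singleton.

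For $S\subseteq J$ let $f_S(w)=\sum_{j\in S}a_j(w)$, identifying a copy with its query. On a cell $\{w,\tilde w\}$ with two elements,
$$\|\chi(f_S(w))-\chi(f_S(\tilde w))\|\ \begin{cases}\ge\frac13-0.01&\text{if }k\in S,\\ \le0.01&\text{if }k\notin S.\end{cases}\tag{6}$$

*Step 4: the core.* Let $\chi$ and $\chi'$ belong to the cells of $w$ and $w'$, and put $\varphi=\chi(y)+\chi'(y')$. Suppose user $k$ knows both cells and an arc of length $0.3$ containing $\varphi$. With $x=y+f_S(w)$ and $x'=y'+f_{\bar S}(w')$, we have
$$\varphi=\chi(x)+\chi'(x')-\chi(f_S(w))-\chi'(f_{\bar S}(w')).$$
Let $k\in S$, and consider two inputs with the same cells and the same $(x,x')$ but different $w$. By (6), their values of $\varphi$ are at least $1/3-0.02>0.3$ apart. So the user can determine $w$. If $k\notin S$, it can determine $w'$ in the same way.

Now take $t=100$ copies and describe the $t$ arcs jointly. Divide $(\mathbb R/\mathbb Z)^t$ into $10^t$ cubes of side $0.1$. Choose $\lfloor3t(10/3)^t\rfloor$ cubes of side $0.3$ on this grid, independently and uniformly. A given small cube is missed with probability at most $\exp(-2.7t)<10^{-t}$, so some choice covers the torus. Fix that choice.

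Let $\zeta_k$ consist of the $2t$ cells and the index of a chosen cube containing $(\varphi_1,\dots,\varphi_t)$. This is a core on $\Omega^t$ and $H^t$, with $\alpha,\beta=O(\Lambda)$ and
$$2^{-\gamma}\le3t\,(0.51^2\cdot10/3)^t=300\cdot0.867^{100}<2^{-6}.$$
Finally take $K_0=\lceil m\rceil$. Then (4) gives $MF=O(\Lambda)=2^{O((\log\log m)^2)}$ and $G>1/F$. $\blacksquare$

## Appendix B

*Proof of Proposition 4.* We combine two known tools. The first is a test for equality by low-degree polynomials in two characteristics [17], an idea that also underlies [18] and [19]. The second is a variant of the sphere construction of Alon, Moitra and Sudakov [20]. It lets many instances of the test share the same bits of $w$.

*Step 1: the equality test.* Let $s=\lceil64/\epsilon\rceil$. Choose a power $p$ of $2$ and a power $q$ of $3$, both in $[s,3s)$, and put $d=pq-1$. Let $\mathcal T$ be the family of subsets of $[d]$ of size less than $3s$. Its size $\omega$ depends only on $\epsilon$.

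The users of the core are the words $k\in[h]^d$. Write $k_T$ for the restriction of $k$ to $T$, and $\Delta(j,k)$ for Hamming distance. If $j\ne k$, then $p$ and $q$ cannot both divide $\Delta(j,k)$.

By Lucas' theorem,
$$\binom{\Delta+p-1}{p-1}\equiv\mathbf 1(p\mid\Delta)\pmod2,\qquad\binom{\Delta+q-1}{q-1}\equiv\mathbf 1(q\mid\Delta)\pmod3 .$$
Both binomials are integer-valued polynomials of degree less than $3s$ in $d-\Delta$. They are therefore integer combinations of the functions $\binom{d-\Delta(j,k)}i=\sum_{|T|=i}\mathbf 1(j_T=k_T)$ with $i<3s$. Hence there are $\lambda_T\in\mathbb F_2$ and $\lambda_T'\in\mathbb F_3$ such that
$$\sum_{T\in\mathcal T}\lambda_T\mathbf 1(j_T=k_T)=\mathbf 1(p\mid\Delta(j,k)),\qquad\sum_{T\in\mathcal T}\lambda_T'\mathbf 1(j_T=k_T)=\mathbf 1(q\mid\Delta(j,k)).\tag{7}$$

*Step 2: points on a sphere.* Let $Q=2^\omega$, $\mathcal X=\{0,\dots,Q-1\}^D$ and $V=|\mathcal X|$, where $D$ is large in terms of $\epsilon$. At least $V/(DQ^2)$ points of $\mathcal X$ have the same Euclidean norm. A Hamming ball of radius $D^{2/3}$ has at most $(DQ)^{D^{2/3}}$ points. Greedy selection therefore gives a set $\Theta\subseteq\mathcal X$ of at least $\sqrt V$ points of equal norm, with pairwise squared Euclidean distances at least $D^{2/3}$.

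For $\theta\in\Theta$, let $C_\theta$ be the set of $x\in\mathcal X$ for which $\langle x,\theta\rangle$ differs from its average over $\mathcal X$ by at least $D^{2/3}/4$. Chebyshev's inequality gives
$$|C_\theta|\le16Q^4D^{-1/3}V\le V/(2\omega).$$
For distinct $\theta,\theta'\in\Theta$ we have $\langle\theta'-\theta,\theta\rangle=-|\theta'-\theta|^2/2\le-D^{2/3}/2$. Consequently
$$x\in\mathcal X\setminus C_\theta\ \text{ and }\ x+\theta'-\theta\in\mathcal X\quad\Longrightarrow\quad x+\theta'-\theta\in C_\theta.\tag{8}$$

Put $h=\lfloor V^{1/(6s)}\rfloor$, so that $h^{3s}\le|\Theta|$. For each $T\in\mathcal T$, fix an injection from $[h]^T$ into $\Theta$, and let $\theta_{k,T}$ be the image of $k_T$. For $x\in\mathcal X$ write
$$x+\theta_{k,T}=\rho_{k,T}(x)+Q\,\sigma_{k,T}(x),\qquad\rho_{k,T}(x)\in\mathcal X,\quad\sigma_{k,T}(x)\in\{0,1\}^D.$$
Each $\rho_{k,T}$ is a permutation of $\mathcal X$. The carry pattern $\sigma_k(x)=(\sigma_{k,T}(x))_{T\in\mathcal T}$ lies in a set of size $2^{D\omega}=V$.

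By the union bound, we can fix a set $I_k$ of exactly $V/2$ points $x$ such that $\rho_{k,T}(x)\notin C_{\theta_{k,T}}$ for every $T$.

*Step 3: the binary part.* Let $\Omega=\mathbb F_2^{\mathcal T\times\mathcal X}$, and define the linear forms
$$v_{j,x}(w)=\sum_{T}\lambda_T\,w\big(T,\rho_{j,T}(x)\big).$$
For $x\in I_k$, let $u_{k,x}\in\Omega$ have ones exactly at the positions $(T,\rho_{k,T}(x))$, $T\in\mathcal T$. These vectors have disjoint supports, so their span $U_k$ has dimension $V/2$.

We claim that if $x,x'\in I_k$ and $\sigma_j(x)=\sigma_k(x)$, then
$$v_{j,x}(u_{k,x'})=\mathbf 1(x=x')\,\mathbf 1(p\mid\Delta(j,k)).\tag{9}$$
Consider the contribution of one $T$. If $j_T=k_T$, then $\rho_{j,T}=\rho_{k,T}$ and the contribution is $\lambda_T\mathbf 1(x=x')$. If $j_T\ne k_T$, equality of the carries gives
$$\rho_{j,T}(x)=\rho_{k,T}(x)+\theta_{j,T}-\theta_{k,T}.$$
By (8) this point lies in $C_{\theta_{k,T}}$. It thus differs from $\rho_{k,T}(x')$, and the contribution is zero. Summing over $T$ and using (7) proves (9).

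*Step 4: the ternary part.* Let $H$ be the vector space over $\mathbb F_3$ with coordinates $(x,\sigma,T,\tau)$, where $x\in\mathcal X$, $\sigma$ is a carry pattern, $T\in\mathcal T$ and $\tau\in[h]^T$. Let $\tilde v_{j,x}(w)$ be the bit $v_{j,x}(w)$ read as $0$ or $1$ in $\mathbb F_3$. Define
$$f_S(w)(x,\sigma,T,\tau)=\sum_{j\in S:\ \sigma_j(x)=\sigma,\ j_T=\tau}\tilde v_{j,x}(w),$$
$$c_{k,x}(y)=\sum_T\lambda_T'\,y\big(x,\sigma_k(x),T,k_T\big).$$
By (7),
$$c_{k,x}(f_S(w))=\sum_{j\in S:\ \sigma_j(x)=\sigma_k(x),\ q\mid\Delta(j,k)}\tilde v_{j,x}(w).$$
Let $x\in I_k$. Every term with $j\ne k$ has $p\nmid\Delta(j,k)$, so by (9) it is constant on the coset $w+U_k$. The term $j=k$ is present exactly when $k\in S$.

Let $\zeta_k$ consist of the cosets $w+U_k$ and $w'+U_k$, together with $c_{k,x}(y+y')$ for all $x\in I_k$. From the triple (3), user $k$ computes
$$c_{k,x}(f_S(w))+c_{k,x}(f_{\bar S}(w'))$$
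and removes all terms with $j\ne k$. If $k\in S$, this leaves the bits $v_{k,x}(w)$ for $x\in I_k$. By (9) with $j=k$, they identify $w$ within its coset. If $k\notin S$, the user obtains $w'$ in the same way.

We have built a core with
$$\alpha=\omega V,\qquad\beta\le2\omega V^3,\qquad\gamma=(2-\log3)\frac V2\ge\frac V5 .$$
For large $D$ it serves $K_0=h^d\ge V^{(s^2-1)/(7s)}\ge V^{s/8}$ users.

*Step 5: parameters.* Choose the largest $D$ with $V^3\le m^\epsilon$. Then $D\to\infty$ as $m\to\infty$. For large $m$ we have $V\ge m^{\epsilon/4}$, so $K_0\ge m^2$ and $V^3m/K_0\le1$. Also $V^3M\le K^\epsilon M\le1$. For large $m$, (4) now gives
$$MF\le2\omega V+8\omega+1\le3\omega V\le m^\epsilon,\qquad G>\frac{V/5-5}{F}\ge\frac{M}{18\omega}.$$
The proposition follows with $c_\epsilon=1/(18\omega)$. $\blacksquare$
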